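# QUALITY ESTIMATES for the SECOND LIFTING of the MAX-CUT PROBLEM in LOW DIMENSION

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, second lifting, randomized rounding, integrality ratio.

**Abstract**

We prove quality estimates for the second lifting of Anjos and Wolkowicz, in the tightened form of their journal paper, for Max-Cut with nonnegative weights. Let $\alpha=0.878\ldots$ be the Goemans–Williamson ratio. A feasible point whose matrix $X$ has rank $r$ can be rounded in randomized polynomial time with ratio $\alpha+\Omega(1/r)$. An optimal point can be rounded with the same ratio, whatever its rank, if the normalized adjacency matrix has fewer than $r$ eigenvalues in $[-1,-2/3]$. If we only assume that the vectors of the neighbours of each node span at most $d$ dimensions, the ratio is $\alpha+\Omega(1/d^2)$. The previously known gains, obtained from the triangle inequalities, were exponentially small in the rank and in $d$. Assuming $\mathrm P\ne\mathrm{NP}$ and using the recently announced Unique Games Theorem, we show that $1/d^2$ is optimal up to a power of $\log d$, even at any fixed higher level of the Lasserre hierarchy.

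**Contents**

1. Introduction
2. The Second Lifting
3. Rounding via a Random Perturbation - Low Rank
4. Rounding via Third Moments - Low Local Dimension
5. Sharpness of the Local Estimate
6. Conclusion

## 1 Introduction

Anjos and Wolkowicz [1, 2] strengthened the semidefinite programming, SDP, relaxation of the Max-Cut problem, MC, by lifting it a second time. Their experiments produced good bounds and matrices of small numerical rank, and [1] ends by asking for provable quality estimates.

Such estimates must depend on the instance. No fixed ratio above the Goemans–Williamson constant $\alpha$ is possible for all graphs unless $\mathrm P=\mathrm{NP}$, see [15, 18, 19]. Even the strict improvement asserted in [1, Theorem 3.1] can fail: for $K_5$ both bounds are $25/4$, while the maximum cut is 6, see [16].

We show that the second lifting, in the tightened form (2.1) taken from [2], beats $\alpha$ by an inverse polynomial in the dimension of the solution. The best previous gain was exponentially small in the dimension [7]. The table lists the gains over $\alpha$, for nonnegative weights.

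| Hypothesis | Gain in [7] | Gain proved here |
|---|---|---|
| solution of rank $r$ | $2^{-O(r)}$ | $\Omega(1/r)$, Theorem 3.1 |
| optimal solution, graph with fewer than $r$ normalized eigenvalues $\le-2/3$ | not treated | $\Omega(1/r)$, Theorem 3.2 |
| solution of local dimension $d$ | $2^{-O(d)}$ | $\Omega(1/d^2)$, Theorem 4.1 |

Theorem 5.1 shows that the last exponent is the true one, assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Theorem [18].

After some background, Section 2 interprets a feasible point as a bilinear multiplication of the SDP vectors. Section 3 uses this multiplication to perturb the angles between the vectors while nearly preserving their lengths. Section 4 uses it to show that the neighbours of a node are never placed symmetrically. Section 5 constructs the matching examples.

### 1.1 Background

#### 1.1.1 Notation and Preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. We set $\operatorname{sign}0=1$. Running times count real arithmetic operations, with the SDP solution given.

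We need two elementary lemmas.

**Lemma 1.1** *Let $z$ be a random unit vector, $\epsilon>0$, and $\mathcal U$ a subspace of dimension at most $r$ with $\mathbb E\operatorname{dist}(z,\mathcal U)^2\le\epsilon$. Then there is an orthogonal projector $\Pi$ of rank at most $r$ with*
$$\Pi\preceq\frac r\epsilon\,\mathbb E\,zz^T,\qquad \mathbb E|z-\Pi z|^2\le2\epsilon .$$

**Proof.** The $r$ largest eigenvalues of $\mathbb E\,zz^T$ sum to at least $1-\epsilon$. Discard those below $\epsilon/r$, and project onto the eigenvectors of the others. ■

**Lemma 1.2** *Let $q$ be a polynomial of degree at most 3 in a standard Gaussian vector, and let $\xi\in\mathbb R^2$ consist of two coordinates of that vector. Then $\Pr(|\xi|\le|q|)\le C\,\mathbb Eq^2$.*

**Proof.** Fix the other coordinates, and let $Q$ be the maximum of $|q|$ over $|\xi|\le1$. All norms on cubic polynomials in two variables are equivalent, so $Q^2\le C\,\mathbb E_\xi q^2$. If $|\xi|\le|q|$, then $|q|\ge1$ or $|\xi|\le Q$. These events have probability at most $\mathbb Eq^2$ and $\mathbb EQ^2/2$, respectively. ■

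#### 1.1.2 Max-Cut Problem

The graph has weights $a_{ij}\ge0$ with $\sum_{i<j}a_{ij}=1$, and no loops or isolated nodes. A *random edge* is the ordered pair $(i,j)$ with probability $a_{ij}/2$. Its first end is a *random node*, equal to $i$ with probability $p_i$. Averages over these are written $\mathbb E_{ij}$ and $\mathbb E_i$. The normalized adjacency matrix $P$, with entries $P_{ij}=a_{ij}/(2p_i)$, is self-adjoint in $L^2(p)$.

Let $\mu^*$ be the maximum weight of a cut. The basic relaxation maximizes
$$\nu(X)=\mathbb E_{ij}\frac{1-X_{ij}}2$$
over the Gram matrices $X$ of unit vectors $x_1,\dots,x_n$. We say that $X$ has *local dimension at most $d$* if, for every node $i$, the vectors $x_j$ with $a_{ij}>0$ span at most $d$ dimensions. This holds if the rank or the maximum degree is at most $d$, but it bounds neither of them.

*Hyperplane rounding* [12] sets $v_i=\operatorname{sign}\langle g,x_i\rangle$ for a standard Gaussian $g$. It cuts $ij$ with probability $\theta(X_{ij})$, where $\theta(t)=\frac1\pi\arccos t$. The function $\theta(t)-\alpha(1-t)/2$ is nonnegative on $[-1,1]$. Its only zeros are a double zero at $-\rho_*$, where $\rho_*=0.689\ldots$, and a square root zero at 1. Hence
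$$\theta(t)\ \ge\ \alpha\frac{1-t}2+c\,(t+\rho_*)^2\sqrt{1-t}. \tag{1.1}$$

Feige and Schechtman [11] proved that $\alpha$ is the exact ratio of the basic relaxation. Avidor and Zwick [3] improved on it in dimensions two and three, and asked about every fixed dimension. The closest work to ours is by Chang, Ghoshal and Lee [7]. Using the triangle inequalities, they obtain $\alpha+2^{-O(d)}$ when the rank, or just the local dimension, is at most $d$. Like Section 4 below, they reconsider the nodes near the hyperplane. This idea comes from work on graphs of bounded degree [10, 14], see also [6].

For graphs with few extreme eigenvalues, nearly optimal cuts can be found with a number of Lasserre levels that grows with the number of those eigenvalues [5, 13]. Theorem 3.2 uses only the second lifting.

## 2 The Second Lifting

The matrix $Y$ is indexed by $0$ and the unordered pairs $ij$, where $i=j$ is allowed. We put $X_{ij}=Y_{0,ij}$. The relaxation is
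$$\text{SL}\qquad\begin{array}{rl}\max&\nu(X)\\ \text{s.t.}&\text{all diagonal entries of }Y\text{ equal }1\\ &Y_{0,ii}=1\quad\forall i\\ &Y_{ik,kj}=Y_{0,ij}\quad\forall i,j,k\\ &Y\succeq0 .\end{array}\tag{2.1}$$
The report [1] imposes only the sum over $k$ of the third set of constraints, which is the lifted form of $X^2=nX$. We need the separate constraints, introduced in [2]. They imply the triangle inequalities [2].

Let $Y$ be feasible, with Gram vectors $y_0$ and $y_{ij}$. Note that $y_{ii}=y_0$. The next lemma is all that we use about SL. A related description of the second Lasserre level appears in [4].

**Lemma 2.1** *The matrix $X$ is the Gram matrix of unit vectors $x_i$. On their span there is a symmetric bilinear map $B$ such that, for all vectors $a,b$ and nodes $i,j,k$,*
$$B(x_i,x_j)=y_{ij},\qquad\langle B(a,b),y_0\rangle=\langle a,b\rangle,\qquad|B(a,x_k)|=|a| .$$

**Proof.** For each $k$, the vectors $y_{1k},\dots,y_{nk}$ have Gram matrix $X$. So $X\succeq0$, and every linear relation among the $x_i$ also holds among the $y_{ik}$. By symmetry the same is true in the second index. Therefore $B(\sum a_ix_i,\sum b_jx_j):=\sum a_ib_jy_{ij}$ is well defined, and the identities follow by linearity. ■

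Call an edge *critical* if $-0.7\le X_{ij}\le-0.68$. Write $\nu=\nu(X)=\nu'+\nu''$, where $\nu'$ is the contribution of the critical edges. The other edges can be disregarded.

**Lemma 2.2** *Suppose that a random cut has expected weight at least $(\alpha+\gamma)\nu'$, where $0<\gamma\le1$. Then the better of this cut and hyperplane rounding has expected weight at least $(\alpha+c\gamma)\nu$.*

**Proof.** By (1.1), hyperplane rounding gives at least $\alpha\nu+c\nu''$. This suffices if $\nu''\ge\gamma\nu/4$. Otherwise $(\alpha+\gamma)\nu'\ge(\alpha+\gamma)\nu-2\nu''\ge(\alpha+\gamma/2)\nu$. ■

## 3 Rounding via a Random Perturbation - Low Rank

### 3.1 Perturbing the angles

The function $\theta$ is strictly convex on the critical interval. So we gain if we can write $X$ as an average of positive semidefinite matrices whose edge entries vary much more than their diagonal entries. The map $B$ provides such an average.

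**Lemma 3.1** *There is an absolute constant $\epsilon>0$ with the following property. Let $Y$ be feasible for SL with all edges critical. Suppose that $\mathbb E_i\operatorname{dist}(x_i,\mathcal U)^2\le\epsilon$ for a subspace $\mathcal U$ of dimension at most $r$. Then a cut of expected weight at least $\alpha\nu(X)+c/r$ can be sampled in polynomial time.*

**Proof.** Apply Lemma 1.1 to $x_i$, for a random node $i$, to get $\Pi$. Put $\epsilon_i=|x_i-\Pi x_i|$ and $t=\sqrt{\epsilon/r}$.

Let $\gamma$ be a standard Gaussian vector in $y_0^\perp$. Define a random symmetric matrix $G$ by
$$a^TGb=\langle\gamma,B(a,b)\rangle .$$
By Lemma 2.1, each $Gx_k$ is a centred Gaussian vector with covariance $I-x_kx_k^T$. In particular,
$$x_i^TGx_i=0,\qquad\mathbb E(x_i^TGx_j)^2=1-X_{ij}^2 . \tag{3.1}$$
Moreover,
$$R:=\mathbb E\,G\Pi G\ \preceq\ \frac r\epsilon\sum_kp_k\,\mathbb E\,(Gx_k)(Gx_k)^T\ \preceq\ t^{-2}I .$$
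Therefore the matrix
$$M:=\tfrac12(I+t\Pi G)^T(I+t\Pi G)+\tfrac12(I-t^2R)=I+\tfrac t2(\Pi G+G\Pi)+\tfrac{t^2}2(G\Pi G-R)$$
is positive semidefinite and has mean $I$. The algorithm samples $M$ and applies hyperplane rounding to the vectors $M^{1/2}x_i$.

Their inner products are
$$Z_{ij}=x_i^TMx_j=X_{ij}+t\,x_i^TGx_j+E_{ij},$$
where
$$E_{ij}=-\tfrac t2(x_i-\Pi x_i)^TGx_j-\tfrac t2(x_j-\Pi x_j)^TGx_i+\tfrac{t^2}2\,x_i^T(G\Pi G-R)x_j .$$
The vectors $\Pi Gx_i$ and $\Pi Gx_j$ are jointly Gaussian, have covariances at most $I$, and lie in a space of dimension at most $r$. By Wick's formula, their inner product has variance at most $2r$. Thus, also for $i=j$,
$$\|E_{ij}\|_2\le\tfrac t2(\epsilon_i+\epsilon_j)+t\sqrt\epsilon . \tag{3.2}$$

Fix an edge and put $h=(Z_{ii}-1,\,Z_{jj}-1,\,Z_{ij}-X_{ij})$. Given $M$, the probability of cutting the edge is a bounded function of $h$. Near $h=0$ it equals the smooth function $\theta(Z_{ij}/\sqrt{Z_{ii}Z_{jj}})$. So it differs from its second order Taylor polynomial by at most $C|h|^3$, for all $h$ and uniformly over critical edges.

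The entries of $h$ are centred Gaussian polynomials of degree at most two, with $L^2$ norm at most $Ct$. By the equivalence of moments for such polynomials, $\mathbb E|h|^3\le Ct^3$. The linear Taylor term has mean zero. From (3.1) and (3.2) we get
$$\Pr(ij\text{ is cut})\ge\theta(X_{ij})+\tfrac12\theta''(X_{ij})(1-X_{ij}^2)\,t^2-Ct^2(\epsilon_i+\epsilon_j+\sqrt\epsilon+t).$$
For a critical edge,
$$\tfrac12\theta''(X_{ij})(1-X_{ij}^2)=\frac{|X_{ij}|}{2\pi\sqrt{1-X_{ij}^2}}>\frac17 .$$
Also $\mathbb E_i\epsilon_i\le\sqrt{2\epsilon}$ and $t\le\sqrt\epsilon$. Averaging over the edges gives expected weight at least $\alpha\nu(X)+t^2(\frac17-C\sqrt\epsilon)$. Choose $\epsilon$ so that $C\sqrt\epsilon\le\frac1{14}$. ■

**Theorem 3.1** *There are absolute constants $c,\epsilon_0>0$ such that the following holds. Let the weights be nonnegative and let $Y$ be feasible for SL. Suppose that either*

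1. *$\operatorname{rank}X\le r$, or*
2. *$\nu(X)\ge\frac12$, and $\mathbb E_i\operatorname{dist}(x_i,\mathcal U)^2\le\epsilon_0$ for a subspace $\mathcal U$ of dimension at most $r$.*

*Then a cut of expected weight at least $(\alpha+c/r)\,\nu(X)$ can be sampled in polynomial time.*

**Proof.** If $\nu''\ge\nu/2$, hyperplane rounding suffices by (1.1). Otherwise, we apply Lemma 3.1 to the subgraph of critical edges, rescaled to total weight one, and then use Lemma 2.2.

In case 1 the hypothesis of Lemma 3.1 is immediate. In case 2 the critical edges have weight at least $\nu'\ge\frac14$. So passing to the subgraph multiplies each $p_i$ by at most 4, and we can take $\epsilon_0=\epsilon/4$. ■

### 3.2 An estimate from the spectrum of the graph

The rank is known only after SL has been solved. The second case of Theorem 3.1 leads to an estimate that depends on the graph alone.

**Theorem 3.2** *Let the weights be nonnegative, and suppose that $P$ has fewer than $r$ eigenvalues in $[-1,-\frac23]$. Let $Y$ be feasible for SL with $\nu(X)\ge\frac12$, for example optimal. Then a cut of expected weight at least $(\alpha+c/r)\,\nu(X)$ can be sampled in polynomial time.*

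**Proof.** Let $\delta>0$ be a small absolute constant. We first try hyperplane rounding on two modifications of $X$. If either has expected weight at least $\alpha\nu+\delta$, we are done. So assume that neither does.

The first is $(1-\delta)X+\delta I$. By (1.1), it gives at least
$$\alpha\nu-\delta+c\sqrt\delta\;\mathbb E_{ij}\big((1-\delta)X_{ij}+\rho_*\big)^2 .$$
Hence
$$\mathbb E_{ij}(X_{ij}+\rho_*)^2\le C\sqrt\delta . \tag{3.3}$$

For the second, put $m_i=\sum_jP_{ij}x_j$ and $q_i=x_i-m_i$. Let $X'$ be the Gram matrix of the vectors $x_i'=q_i/|q_i|$, with $x_i'=x_i$ if $q_i=0$. Let $m_i^\perp$ be the component of $m_i$ orthogonal to $x_i$. The objective $\frac12\langle x,(I-P)x\rangle$ is a convex function of the vectors, so
$$\nu(X')-\nu(X)\ge\mathbb E_i\big(|q_i|-\langle x_i,q_i\rangle\big)\ge\tfrac14\mathbb E_i\big(|q_i|^2-\langle x_i,q_i\rangle^2\big)=\tfrac14\mathbb E_i|m_i^\perp|^2 .$$
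Rounding $X'$ gives at least $\alpha\nu(X')$, and so $\mathbb E_i|m_i^\perp|^2\le C\delta$. Since $\langle x_i,m_i\rangle=\sum_jP_{ij}X_{ij}$, this and (3.3) yield
$$\mathbb E_i|m_i+\rho_*x_i|^2\le C\sqrt\delta .$$

Expand the vector valued function $i\mapsto x_i$ in eigenfunctions of $P$. The part belonging to eigenvalues above $-\frac23$ has squared norm at most $C\sqrt\delta/(\rho_*-\frac23)^2$. This is at most $\epsilon_0$ for small $\delta$. The other part takes its values in a subspace of dimension less than $r$. Now Theorem 3.1 applies. ■

## 4 Rounding via Third Moments - Low Local Dimension

In the two lemmas of this section, $Y$ is feasible for SL and all edges are critical. For an edge $(i,j)$, put
$$s_{ij}=\sqrt{1-X_{ij}^2},\qquad z_{ij}=\frac{x_j-X_{ij}x_i}{s_{ij}},\qquad T_i=\sum_jP_{ij}\,z_{ij}^{\otimes3}.$$
Thus $z_{ij}$ is the unit tangent vector at $x_i$ pointing towards $x_j$, and $T_i$ measures the skewness of these directions. We first show that the second lifting forces skewness.

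**Lemma 4.1** *If $X$ has local dimension at most $d$, then $|T_i|\ge1/(43d)$ for every $i$.*

**Proof.** Fix $i$, and let $z=z_{ij}$ with probability $P_{ij}$. The values of $z$ span a space $\mathcal U$ of dimension at most $d$. Define the trilinear form
$$\tau(a,b,b')=\langle B(a,b),B(b',x_i)\rangle .$$
We have
$$B(z,z)=\frac{(1+X_{ij}^2)y_0-2X_{ij}y_{ij}}{s_{ij}^2},\qquad B(z,x_i)=\frac{y_{ij}-X_{ij}y_0}{s_{ij}} .$$
Hence $\tau(z,z,z)=-2X_{ij}/s_{ij}\ge1.3$. Lemma 2.1 also gives
$$|B(a,z)|\le\frac{1+|X_{ij}|}{s_{ij}}\,|a|\le3|a|\qquad\forall a. \tag{4.1}$$

Take $\Pi$ from Lemma 1.1 with $\epsilon=1/200$. Its range lies in $\mathcal U$. By (4.1), $\mathbb E|\tau(z-\Pi z,z,z)|\le3\sqrt{2\epsilon}=0.3$. So the form $\tau'(a,b,b')=\tau(\Pi a,b,b')$ on $\mathcal U$ satisfies
$$\langle\tau',T_i\rangle=\mathbb E\,\tau'(z,z,z)\ge1 .$$

Let $(e_k)$ be an orthonormal basis of $\mathcal U$. The vectors $B(e_k,x_i)$ are orthonormal. By Bessel's inequality, then $\Pi\preceq200d\;\mathbb Ezz^T$, and then (4.1),
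$$|\tau'|^2\le\sum_{k,l}|B(\Pi e_k,e_l)|^2\le200d\sum_l\mathbb E|B(z,e_l)|^2\le1800\,d^2 .$$
The Cauchy–Schwarz inequality completes the proof. ■

The triangle inequalities do not imply this lemma. Consider a star with $X_{ij}=-\rho_*$, whose directions $z_{ij}$ are the normalized $\pm1$ words of the dual of a long double-error-correcting BCH code. The words are nearly orthogonal, so all triangle inequalities hold. But any three coordinates are independent, so $T_i=0$.

We next turn skewness into a better cut.

**Lemma 4.2** *A cut of expected weight at least $\alpha\nu(X)+c\,\mathbb E_i|T_i|^2$ can be sampled in polynomial time.*

**Proof.** Let $g$ be a standard Gaussian vector, and put $g_i=\langle g,x_i\rangle$ and $\zeta_{ij}=\langle g,z_{ij}\rangle$. With the Hermite polynomial $H(t)=(t^3-3t)/\sqrt6$ and a small constant $\eta>0$, set
$$q_i=\sum_jP_{ij}H(\zeta_{ij}),\qquad v_i=\operatorname{sign}(g_i+\eta q_i).$$
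The third Hermite coefficient of the sign function is $-1/\sqrt{3\pi}$. Therefore
$$\mathbb Eq_i^2=\sum_{j,k}P_{ij}P_{ik}\langle z_{ij},z_{ik}\rangle^3=|T_i|^2,\qquad\sum_jP_{ij}\,\mathbb E[q_i\operatorname{sign}\zeta_{ij}]=-\frac{|T_i|^2}{\sqrt{3\pi}} . \tag{4.2}$$

Write $v_i=f_i+D_i$ with $f_i=\operatorname{sign}g_i$. Then $|D_i|\le2$, and $D_i=0$ unless $|g_i|\le\eta|q_i|$. For an edge, $g_j=X_{ij}g_i+s_{ij}\zeta_{ij}$, and $\xi=(g_i,\zeta_{ij})$ is a standard Gaussian pair.

If $D_iD_j\ne0$, then $|\xi|\le C\eta\max(|q_i|,|q_j|)$. If $D_i\ne0$ and $f_j\ne\operatorname{sign}\zeta_{ij}$, then $|\zeta_{ij}|\le|g_i|\le\eta|q_i|$. By Lemma 1.2, both events have probability at most $C\eta^2(|T_i|^2+|T_j|^2)$.

Since $g_i$ is independent of $(q_i,\zeta_{ij})$,
$$\mathbb E[D_i\mid q_i,\zeta_{ij}]=\sqrt{2/\pi}\;\eta q_i+O(\eta^2q_i^2).$$
Expand $v_iv_j=f_if_j+D_if_j+f_iD_j+D_iD_j$, average over the edges, and use (4.2). This gives
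$$\mathbb E_{ij}\mathbb E\,v_iv_j\le\mathbb E_{ij}\mathbb E\,f_if_j-(c\eta-C\eta^2)\,\mathbb E_i|T_i|^2 .$$
As $f$ is hyperplane rounding, a small fixed $\eta$ proves the claim. ■

**Theorem 4.1** *Let the weights be nonnegative and let $Y$ be feasible for SL, with $X$ of local dimension at most $d$. Then a cut of expected weight at least $(\alpha+c/d^2)\,\nu(X)$ can be sampled in polynomial time.*

**Proof.** Deleting edges does not increase the local dimension. Apply Lemmas 4.1 and 4.2 to the rescaled subgraph of critical edges, if there are any, and then use Lemma 2.2. ■

## 5 Sharpness of the Local Estimate

A *level $k$ Lasserre solution* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2k$ modulo $v_i^2=1$, which maps 1 to 1 and is nonnegative on squares. For $k\ge2$, the moment matrix $Y$ of the monomials $1$ and $v_iv_j$ is feasible for SL, with $X_{ij}=\widetilde{\mathbb E}v_iv_j$.

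**Theorem 5.1** *Assume $\mathrm P\ne\mathrm{NP}$ and the Unique Games Theorem [18]. For every $k\ge2$ and every $d$ larger than an absolute constant, there are a graph with nonnegative weights and a level $k$ Lasserre solution, with $X$ of local dimension at most $d$, such that*
$$\mu^*\le\Big(\alpha+C\,\frac{\log^{33}d}{d^2}\Big)\,\nu(X).$$

We start from the reduction of Khot, Kindler, Mossel and O'Donnell [15], and confine the neighbours of each node to a few subcubes of dimension $N$. Throughout this section $N$ is large, and
$$h=\lfloor(1-\rho_*)N/2\rfloor,\qquad\rho=1-2h/N,\qquad m=\lceil\log^{16}N\rceil .$$
Note that $|\rho-\rho_*|\le2/N$. For $s\in\{\pm1\}^N$, we write $s'$ for the result of changing the signs on a uniformly random set of exactly $h$ coordinates.

### 5.1 Three tools

A *unique game* is a distribution on edges $e=(u,w)$ between left nodes $u$ and right nodes $w$, with a permutation $\pi_e$ of $[K]$ for each edge. A labelling satisfies $e$ if $\pi_e$ maps the label of $w$ to the label of $u$. The *value* is the largest probability of a satisfied edge. The theorem of [18] states that for each $\epsilon>0$ there is a $K$ for which it is NP-hard to distinguish value at least $1-\epsilon$ from value at most $\epsilon$.

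The Lasserre relaxation of a game is defined in the same way as above. Its variables are the indicators $b_{w,a}$ that node $w$ has label $a$, for the nodes on both sides. The relations are $b_{w,a}b_{w,a'}=\delta_{aa'}b_{w,a}$ and $\sum_ab_{w,a}=1$.

**Lemma 5.1** *Under the assumptions of Theorem 5.1, for every $k$ and small $\epsilon>0$ there is a game of value at most $\epsilon$ whose level $k$ relaxation has value at least $1-2\epsilon$.*

**Proof.** Otherwise, computing the relaxation to accuracy $\epsilon/3$ would solve the above NP-hard problem in polynomial time. ■

For a function on $\{\pm1\}^K$, put
$$S_\rho(f)=\sum_A\rho^{|A|}\hat f(A)^2,\qquad W(f)=\sum_{|A|=1}\hat f(A)^2,\qquad\operatorname{Inf}^l_a(f)=\sum_{A\ni a,\ |A|\le l}\hat f(A)^2 .$$
In Gaussian space, $S_\rho$ and $W$ are defined in the same way from the Hermite expansion.

**Lemma 5.2** *There is an absolute constant $c_1>0$ with the following property. For each $\delta>0$ there are $l$ and $\delta'>0$, independent of $K$, such that every odd $f:\{\pm1\}^K\to[-1,1]$ with $\max_a\operatorname{Inf}_a^l(f)\le\delta'$ satisfies*
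$$S_\rho(f)\le\frac2\pi\arcsin\rho-\frac{c_1}{\log N}\Big(\frac2\pi-W(f)-\frac1{N^2}\Big)+\delta . \tag{5.1}$$

**Proof.** We use Eldan's stability theorem [8] for sets of Gaussian measure $\frac12$ and $\rho\in[0.6,0.8]$. For a $\pm1$ valued function of mean zero, with $D=\frac2\pi-W(f)\ge0$, it says that
$$\frac2\pi\arcsin\rho-S_\rho(f)\ge\frac{cD}{\log(4/D)} .$$
Considering $D\ge N^{-2}$ and $D<N^{-2}$ separately gives (5.1) in Gaussian space, with $\delta=0$. This extends to $[-1,1]$ valued functions of mean zero. Indeed, they are weak limits of $\pm1$ valued ones, and $S_\rho$ and $W$ are weakly continuous on bounded sets.

On the cube, multiply each $\hat f(A)$ by $(1-\gamma)^{|A|}$, which changes $S_\rho$ and $W$ by $O(\gamma)$. Evaluate the resulting polynomial at Gaussian inputs. By the invariance principle [17], its $L^2$ distance from its truncation to $[-1,1]$ tends to zero as $l\to\infty$ and $\delta'\to0$. The truncation is odd, so the Gaussian inequality applies to it. ■

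The third tool describes a random hyperplane on the cube of dimension $N$. For $\gamma\in\mathbb R^N$, put
$$\ell(s)=\langle\gamma,s\rangle,\qquad\omega(s)=\min(|\ell(s)|,1)+1/N .$$

**Lemma 5.3** *Fix $s$, and let $\gamma$ be Gaussian with mean zero and covariance $I/N$. There are a closed set $\mathcal B$ with $\Pr(\gamma\in\mathcal B)\le N^{-4}$, and an almost everywhere continuous function $\xi(\gamma)\in[-1,1]$, such that*
$$\mathbb E\,\frac{\xi^2}{\omega(s)}\le\frac{C\log N}{N^2}$$
*and, for $\gamma\notin\mathcal B$ and $L=C\log^2N$,*
$$\mathbb E_{s'}\frac1{\omega(s')}\le L,\qquad\big|\mathbb E_{s'}\operatorname{sign}\ell(s')\big|\le L\,\omega(s)+|\xi| . \tag{5.2}$$

**Proof.** By symmetry, take $s=(1,\dots,1)$. Generate $s'$ by choosing $h$ random disjoint pairs $\{a,b\}$ and changing one random sign in each. Given the pairs, $\ell(s')$ is a constant plus $\sum\pm(\gamma_a-\gamma_b)$ with independent signs.

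Esseen's inequality [9] bounds the probability of an interval of length $2\delta$ by $C\delta\int_{|t|\le1/\delta}|\varphi(t)|\,dt$, where $\varphi$ is the characteristic function. So for all $y$ and all $\delta\ge1/N$,
$$\Pr_{s'}(|\ell(s')-y|\le\delta)\le C\delta J,\qquad J:=\mathbb E_{\rm pairs}\int_{-N}^N\prod_{\{a,b\}}|\cos t(\gamma_a-\gamma_b)|\,dt . \tag{5.3}$$
For $j\ge2$ we have $\mathbb E|\cos t(\gamma_a-\gamma_b)|^j\le\frac12(1+e^{-4t^2/N})$. Minkowski's inequality gives
$$\|J\|_j\le\int_{-N}^Ne^{-c\min(t^2,N)/j}\,dt .$$
For $j=\lceil4\log N\rceil$, this is at most $C\sqrt{\log N}$. By Markov's inequality, $\mathcal B=\{J\ge C\log N\}$ has probability at most $N^{-4}$. Summing (5.3) over dyadic $\delta$ proves the first bound in (5.2).

Now write $\ell(s')=\rho y+U$, where $y=\ell(s)$ and $U=\langle\gamma,s'-\rho s\rangle$. Split $\operatorname{sign}(\rho y+U)$ into its even and odd parts as a function of $U$. The even part vanishes for $|U|>|y|$. By (5.3), its average over $s'$ is at most $L\omega(s)$ in absolute value when $\gamma\notin\mathcal B$. Let $\xi$ be the average of the odd part.

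Every $s'-\rho s$ is orthogonal to $s$, so the variables $U$ are jointly independent of $y$. Let $z,\tilde z$ be independent copies of $(s'-\rho s)/|s'-\rho s|$. Expanding the odd part in Hermite polynomials gives
$$\mathbb E[\xi^2\mid y]\le\sup_{j\text{ odd}}\mathbb E\langle z,\tilde z\rangle^j .$$
Here $\langle z,\tilde z\rangle=4(V-\mathbb EV)/((1-\rho^2)N)$, where $V$ is the size of the intersection of two random $h$-sets. This hypergeometric variable has third central moment $O(N)$ and fourth central moment $O(N^2)$. So the term $j=1$ vanishes, the term $j=3$ is $O(N^{-2})$, and all later terms are at most $\mathbb E\langle z,\tilde z\rangle^4=O(N^{-2})$. Finally, $\mathbb E(1/\omega(s))\le C\log N$. ■

### 5.2 The graph and its solution

We may assume $k\ge3$. Take a game from Lemma 5.1. From now on, $o(1)$ refers to $\epsilon\to0$ with $N$ fixed, uniformly over games and cuts. A random labelling shows that $K\ge1/\epsilon$.

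A *chart* is a tuple $\chi=(e,e',x,\mathcal P)$. To sample one, choose a random edge $e=(u,w)$, and an independent edge $e'=(u,w')$ conditioned on the same $u$. Then choose $x\in\{\pm1\}^K$ and $\mathcal P:[K]\to[N]$ uniformly. Exchanging $e$ and $e'$ gives the chart $\chi^*$, which has the same law. For $s\in\{\pm1\}^N$, put $x^s_a=x_as_{\mathcal P(a)}$.

A *port* is a pair $\sigma=(\chi,s)$, sampled with $s$ uniform. Its *type* is $(w,x^s\circ\pi_e)$. The nodes of our graph are the $m$-tuples of ports having a common type. To *extend* a port to a node, place it in a random position and fill the other positions with independent ports conditioned on the same type.

A random edge of the graph joins independent extensions of
$$\sigma=(\chi,s)\qquad\text{and}\qquad\sigma'=(\chi^*,-s').$$
This distribution is symmetric. Loops contribute neither to a cut nor to $\nu$, so they can be deleted at the end without changing the ratio.

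For a node of type $(w,x)$, substitute $v=\sum_ax_ab_{w,a}$. Its square is 1 modulo the relations of the game, so we obtain a level $k$ solution for MC. For a fixed chart, these linear forms span at most $N$ dimensions as $s$ varies. The neighbours of a node take their types from the reversals of its $m$ charts. Hence
$$X\text{ has local dimension at most }mN . \tag{5.4}$$

The point $x^{s'}$ is obtained from $x^s$ by changing each sign independently with probability $h/N$. So the two points form a standard $\rho$-correlated pair. On $u,w,w'$ the solution of the game is a true distribution of labels. On average it satisfies both $e$ and $e'$ with probability at least $1-4\epsilon$. Therefore
$$\nu(X)\ge\frac{1+\rho}2-2\epsilon . \tag{5.5}$$

### 5.3 Bounding the cuts

**Lemma 5.4** *If $\epsilon$ is small enough in terms of $N$, then every cut has weight at most $\theta(-\rho)+CN^{-2}\log N$.*

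**Proof.** Let $f$ be a $\pm1$ function on the nodes. Let $F(\sigma)$ be its mean over the extensions of $\sigma$. Let $\bar f(w,x)$ be the mean of $F$ over ports of type $(w,x)$, and let $\bar F(\sigma)$ be the value of $\bar f$ at the type of $\sigma$. The weight of the cut is $\frac12+\frac12Q(F,F)$, where
$$Q(F_1,F_2)=-\mathbb E\,F_1(\sigma)F_2(\sigma')$$
is a symmetric bilinear form. We bound $Q(\bar F,\bar F)$, and then the effect of replacing $\bar F$ by $F$.

*1. The averaged cut.* For a left node $u$, put $f_u(x)=\mathbb E[\bar f(w,x\circ\pi_e)\mid u]$. Label $u$ by a coordinate maximizing $\operatorname{Inf}^l_a(f_u)$. Label $w$ by $a$ with probability at least $\operatorname{Inf}_a^l(\bar f(w,\cdot))/l$, which is possible because these numbers sum to at most 1. Influences are convex and the game has value at most $\epsilon$, so
$$\mathbb E_u\max_a\operatorname{Inf}_a^l(f_u)\le l\epsilon\qquad\text{for every }l. \tag{5.6}$$
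We also have
$$Q(\bar F,\bar F)=-\mathbb E_u\sum_A(-\rho)^{|A|}\hat f_u(A)^2\le\mathbb E_uS_\rho(f_u^{\rm odd}).$$
Put $\Delta_0=\frac2\pi-\mathbb E_uW(f_u)$. Lemma 5.2 and (5.6) give
$$Q(\bar F,\bar F)\le\frac2\pi\arcsin\rho-\frac{c_1}{\log N}(\Delta_0-N^{-2})+o(1). \tag{5.7}$$

*2. Comparison with a hyperplane.* Let $a_w\in\mathbb R^K$ be the vector of degree one Fourier coefficients of $\bar f(w,\cdot)$. Let $a'_w$ be that of $x\mapsto\mathbb E[f_u(x\circ\pi_e^{-1})\mid w]$. Then $\mathbb E\langle a_w,a_w'\rangle=\frac2\pi-\Delta_0$. By (5.6) with $l=1$, all entries of $a'_w$ are at most $\epsilon^{1/4}$ in absolute value, except for a set of $w$ of probability $o(1)$.

If $w$ is not exceptional and $|a_w'|\ge\frac12$, put $\lambda_w=a'_w/|a'_w|$. Otherwise let all entries of $\lambda_w$ be $K^{-1/2}$. For a port of type $(w,x)$, define
$$\ell(\sigma)=\langle\lambda_w,x\rangle,\qquad\omega(\sigma)=\min(|\ell(\sigma)|,1)+1/N .$$
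The entries of $\lambda_w$ are $o(1)$. So $\ell(\chi,s)=\langle\gamma,s\rangle$, where by the central limit theorem the law of $\gamma=\gamma(\chi)$ tends to the Gaussian law of Lemma 5.3. That lemma therefore applies to a random port, with errors $o(1)$ in its probability and expectation bounds.

Let $\kappa=\sqrt{2/\pi}$. For each $w$ we have $\mathbb E_x|\langle\lambda_w,x\rangle|=\kappa+o(1)$. Hence $A=\langle\lambda_w,a_w\rangle$ and $A'=\langle\lambda_w,a'_w\rangle$ are at most $\kappa+o(1)$. For $w$ not exceptional, we claim that
$$(\kappa-A)+(\kappa-A')\le32\,(\kappa^2-\langle a_w,a'_w\rangle)+o(1).$$
If $|a'_w|\ge\frac12$, this follows from $\kappa^2-\langle a_w,a'_w\rangle=\kappa(\kappa-A')+A'(\kappa-A)$. Otherwise the left side is at most 4, while $\kappa^2-\langle a_w,a'_w\rangle>0.13$.

Put $\eta(\chi,s)=|\bar F(\chi^*,s)-\operatorname{sign}\ell(\chi,s)|$. The means of $\ell(\chi,s)\bar F(\chi,s)$ and $\ell(\chi,s)\bar F(\chi^*,s)$ are $\mathbb EA$ and $\mathbb EA'$. So averaging the claim gives
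$$\mathbb E\,|\ell|\,(1-|\bar F|)+\mathbb E\,|\ell|\,\eta\le32\Delta_0+o(1).$$
In particular, $\Delta:=\Delta_0+2N^{-2}\ge N^{-2}$ for small $\epsilon$. Now $\omega\le2|\ell|$ unless $|\ell|<1/N$. On that event, which has probability $O(1/N)$, we have $\omega\le2/N$. Hence
$$\mathbb E\,\omega\,(1-|\bar F|)\le C\Delta,\qquad\mathbb E\,\omega\,\eta\le C\Delta . \tag{5.8}$$

*3. One port has little effect.* Put $\zeta=|F-\bar F|$ and $\tau=\log^{-7}N$. Condition on a type, and let $\sigma_1,\dots,\sigma_m$ be independent ports of that type. Set
$$\psi=\operatorname{sign}(F-\bar F),\qquad Z=\frac1m\sum_j\big(\psi(\sigma_j)-\mathbb E\psi\big).$$
Since $\mathbb EZ=0$, Hoeffding's inequality gives
$$\mathbb E\zeta=\mathbb E[fZ]=\mathbb E[(f-\operatorname{sign}\bar f)Z]\le\tau(1-|\bar f|)+8e^{-m\tau^2/2}.$$
The weight $\omega$ depends only on the type, and $m\tau^2\ge\log^2N$. Averaging over types and using (5.8), we get
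$$\mathbb E\,\omega\,\zeta\le C\tau\Delta . \tag{5.9}$$

*4. The error terms.* Put $\sigma''=(\chi,-s')$, and let $\tilde\sigma$ be either $\sigma'$ or $\sigma''$. The pair $(\sigma,\tilde\sigma)$ is exchangeable. By (5.2), $\mathbb E[1/\omega(\tilde\sigma)\mid\sigma]\le L$ outside an event of probability $O(N^{-4})$, and $1/\omega\le N$ always.

Let $u_1,u_2$ be functions of a port with values in $[0,2]$. The Cauchy–Schwarz inequality with the weight $\omega(\sigma)/\omega(\tilde\sigma)$ gives
$$\mathbb E\,u_1(\sigma)u_2(\tilde\sigma)\le C\big(L\,\mathbb E\,\omega u_1+N^{-3}\big)^{1/2}\big(L\,\mathbb E\,\omega u_2+N^{-3}\big)^{1/2}.$$
Since $N^{-3}\le\tau\Delta$, it follows from (5.8) and (5.9) that
$$\mathbb E\,\zeta(\sigma)\zeta(\sigma')+\mathbb E\,\zeta(\sigma)\eta(\sigma'')\le CL\sqrt\tau\,\Delta . \tag{5.10}$$
Next apply the second bound in (5.2) at the point $-s$, together with $\zeta|\xi|\le\zeta\omega+\xi^2/\omega$. This gives
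$$\mathbb E\Big[\zeta(\sigma)\,\big|\mathbb E[\operatorname{sign}\ell(\sigma'')\mid\sigma]\big|\Big]\le CL\tau\Delta+CN^{-2}\log N . \tag{5.11}$$

Finally,
$$Q(F,F)-Q(\bar F,\bar F)=Q(F-\bar F,F-\bar F)+2Q(F-\bar F,\bar F),$$
and $|\bar F(\sigma')-\operatorname{sign}\ell(\sigma'')|=\eta(\sigma'')$. So (5.10) and (5.11) bound this difference. Adding (5.7), we obtain
$$Q(F,F)\le\frac2\pi\arcsin\rho-\Big(\frac{c_1}{\log N}-CL\sqrt\tau\Big)\Delta+\frac{C\log N}{N^2} .$$
The bracket is positive for large $N$, because $L\sqrt\tau=O(\log^{-3/2}N)$. Since $\theta(-\rho)=\frac12+\frac1\pi\arcsin\rho$, the lemma follows. ■

**Proof of Theorem 5.1.** Take $N=\lfloor d/(2\log^{16}d)\rfloor$. By (5.4), the local dimension is at most $d$. The double zero at $-\rho_*$ gives
$$\theta(-\rho)\le\alpha\frac{1+\rho}2+CN^{-2}.$$
For small $\epsilon$, Lemma 5.4 and (5.5) now give $\mu^*\le(\alpha+CN^{-2}\log N)\,\nu(X)$, which is the stated bound. ■

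## 6 Conclusion

For nonnegative weights, the tightened second lifting gains $\Omega(1/r)$ over the Goemans–Williamson ratio in rank $r$, and $\Omega(1/d^2)$ in local dimension $d$. Under the assumptions of Theorem 5.1, the second rate is optimal up to logarithmic factors, and no fixed higher Lasserre level improves its exponent.

We have not shown that $1/r$ is the optimal rate for the rank. It also remains open whether the triangle inequalities alone give a gain that is an inverse polynomial in the dimension. The example after Lemma 4.1 shows that a different argument would be needed.
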